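# Learning to Recommend for Every User from Non-Uniform Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users differ in how much they rate and in which products they see. Most guarantees for matrix completion with such data concern an average error, which the most active users dominate. We ask how accurately each individual user can be served. Preferences are drawn from an arbitrary bounded population of rank $r$, and the sampling matrix has rank $s$. For every user and every distribution over target products, we determine the minimax error up to logarithmic factors and a factor $s$ in one of its two terms. The first term is the size of the largest taste factor that escapes the user's own ratings. The second is the size of the largest one that escapes everyone else's. One polynomial-time algorithm attains the upper bound for all users, given the sampling probabilities up to a constant factor. Its weights solve a balancing problem whose solution also describes the hardest instance. The result needs no minimum sampling probability, minimum activity, incoherence or singular value gap.

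**Key words:** recommender systems, matrix completion, non-uniform sampling, fairness, minimax rates

## 1. Introduction

A recommendation engine is evaluated on average, but each customer experiences only her own recommendations. A customer with ten ratings has almost no influence on a test error dominated by customers with thousands. Recommendation quality has indeed been found to differ between active and inactive users (Li et al. 2021).

A standard response to non-uniform data is to reweight the trace-norm penalty (Salakhutdinov and Srebro 2010). Chen and Bayati (2021) allow a weight for every entry and model the sampling matrix as low rank. They choose the weights by minimizing an upper bound on the average error, which grows with the inverse of the smallest sampling probability. Their stated goal is accuracy for all users, including the less active ones, and their evidence for it is empirical.

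That goal raises three questions. What is the best accuracy available to a given user? Can all users obtain their best accuracy at once? Which weights deliver it? This paper answers them for low-rank sampling matrices.

### 1.1. Our approach and contributions

**A formula for each user's error.** To a user $j$ and a distribution $\nu$ over products we attach two numbers, $\Gamma_j(\nu)$ and $\Lambda_j(\nu)$, determined by the sampling matrix. Up to logarithmic factors, her minimax error $\mathfrak R_j(\nu)$ satisfies
$$
r\,(\Gamma_j+\Lambda_j)\;\lesssim\;\mathfrak R_j\;\lesssim\; r\,(s\,\Gamma_j+\Lambda_j).
$$
Both inequalities hold for each sampling matrix separately. The factor $s$ cannot be removed in general.

**Our algorithm.** The upper bound is attained by a method we call Balanced-Recommend. It rescales products until the data carry equal information about each of them. It then extracts product features by a spectral step, settles half of the products, and repeats on the other half. Each user finally runs her own regression on these features.

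**Fairness.** All the individual guarantees are attained on the same data, so serving one user near-optimally requires no sacrifice from another. Together they give an overall error of order $rs(d_r+d_c)/n$, up to logarithms, for $d_r$ users, $d_c$ products and $n$ ratings.

### 1.2. Other related work

Negahban and Wainwright (2012), Foygel et al. (2011) and Klopp (2014) bound aggregate errors under non-uniform sampling. Ma and Chen (2019) and Mao et al. (2021) estimate observation probabilities that have low-rank structure.

The closest work concerns individual entries. Xi et al. (2023) obtain entry-specific rates for monotone sampling matrices under additional conditions. Their lower bound depends on the number of observations in the entry's row and column. Section 5 shows that such counts can understate the error in our model by a polynomial factor. Chen et al. (2024) treat arbitrary patterns for additive and rank-one matrices. Mehrotra et al. (2026) give row-wise bounds that involve incoherence and a singular value gap. A recent preprint (arXiv:2612.17167) studies minimax limits for cold-start prediction. We know of no earlier matching per-user bounds for general low-rank sampling matrices.

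Several ingredients of our method are borrowed. Product factors are learned from co-ratings by Zhu et al. (2022), Cao et al. (2023) and Zhang et al. (2026). Duchi et al. (2022) and Niu et al. (2024) multiply independent observations of one user to estimate a shared subspace. For uniformly sampled products, our user weights have the form found by Duchi et al. Landa et al. (2022) use matrix scaling to whiten noise. Our final regression is that of Forster and Warmuth (2002). Our lower bound uses the multiplication of $\chi^2$-information along a path (Abbe and Boix-Adserà 2020, Polyanskiy and Wu 2020). The new elements are the quantity $\Lambda_j$ and the balancing and halving argument that attains it.

### 1.3. Organization

Section 2 sets up the model. Section 3 states the main results and the algorithm, and Section 4 gives the key steps of the analysis. Section 5 discusses fairness. Complete proofs are in the appendices.

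## 2. Model and Problem

Let $\mathbf B^*\in\mathbb R^{d_r\times d_c}$ be the preference matrix, with rows $b_i$, and let $d=d_r+d_c\ge3$. We write $\circ$ for the entrywise product and $\preceq$ for the semidefinite order. The letter $C$ denotes absolute constants.

### 2.1. Data Generating Model

Ratings lie in $[-1,1]$. Given $b_i$, the ratings of user $i$ are independent, and those of product $k$ have a common law with mean $b_{ik}$. Different users are independent.

### 2.2. General Sampling Model

Let $\mathbf P^*$ be a probability distribution on user-product pairs, and put $p_{ik}=n\mathbf P^*_{ik}$. User $i$ rates product $k$ a number $M_{ik}\sim\mathrm{Poisson}(p_{ik})$ of times. These counts are independent of one another, of the preferences and of the rating values.

**Assumption 1.** *We have $p_{ik}\le1$ for all $i,k$. The algorithm is given $l\ge1$ and a matrix $\mathbf W$ with $p_{ik}/l\le W_{ik}\le l\,p_{ik}$.*

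Thus each pair is rated at most once on average, and any $p_{ik}$ may be zero. We denote the rows of these matrices by $p_i$ and $W_i$.

### 2.3. Low-rankness

**Assumption 2.** *The rows $b_i$ are drawn independently from an unknown distribution on $[-1,1]^{d_c}$ that is supported on a subspace of dimension at most $r$. The integer $1\le r\le d_c$ is known.*

The products are arbitrary, and factors may be weak or concentrated on a few products. Some assumption linking a user to the others is necessary. If $b_j$ is a random sign vector and all other rows vanish, then $\mathbf B^*$ has rank one, yet no unrated entry of $b_j$ can be predicted.

Let $\boldsymbol\Sigma=\mathbb E\,b_ib_i^\top$ and $h_j=b_j^\top\boldsymbol\Sigma^{+}b_j$. The number $h_j$ measures how unusual user $j$'s taste is. We have $\mathbb Eh_j\le r$, and $b_jb_j^\top\preceq h_j\boldsymbol\Sigma$ almost surely.

### 2.4. Our Problem

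Fix a user $j$ and a probability vector $\nu$ on the products. Natural choices are her own exposure $\nu\propto p_j$, the uniform distribution, or the uniform distribution on a list of candidates. Define
$$
\mathfrak R_j(\nu)=\inf_{\hat b}\ \sup\ \mathbb E\sum_k\nu_k(\hat b_k-b_{jk})^2 .
$$
The supremum is over the populations and rating laws above. The infimum is over all estimators, which may know $\mathbf P^*$.

Let $s\ge1$ bound the rank of the submatrix $(p_{ik})$ with $i\ne j$ and $\nu_k>0$. One can always take $s=\operatorname{rank}\mathbf P^*$.

## 3. Balanced-Recommend Algorithm

A *profile* is a vector $\theta\in[0,1/r]^{d_c}$. It represents a taste factor whose loading on product $k$ is $\pm\sqrt{\theta_k}$. Put $\gamma(x)=x/(1+x)$ and
$$
I_k(\theta)=\theta_k\sum_{i\ne j}p_{ik}\,\gamma(\langle p_i,\theta\rangle).
$$
This measures what the other users reveal about the sign of product $k$'s loading. Each rating has signal-to-noise ratio $\theta_k$. It is useful only to the extent that the rater's own taste is known, which is the role of $\gamma(\langle p_i,\theta\rangle)$. We write $I^W_k$ for the same expression with $\mathbf W$ in place of $(p_{ik})$.

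Call a profile *hidden* if $I_k(\theta)\le1$ for all $k$. Maximizing over profiles, define
$$
\Gamma_j(\nu)=\max\{\langle\nu,\theta\rangle:\ \langle p_j,\theta\rangle\le1\},\qquad
\Lambda_j(\nu)=\max\{\langle\nu,\theta\rangle:\ \theta\text{ is hidden}\}.
$$
The constant profile $1/d$ shows that both numbers are at least $1/d$.

### 3.1. Main Result: The Minimax Error of Each User

**Theorem 1.** *Under Assumptions 1 and 2, for every $j$ and $\nu$, Algorithm 1 runs in time polynomial in $d$ and $l$, and its output satisfies*
$$
\mathbb E\Big[\sum_k\nu_k(\hat b_k-b_{jk})^2\,\Big|\,b_j\Big]\le Cl^6\Big(rs\,\Gamma_j(\nu)\log d+(r+h_j)\,\Lambda_j(\nu)\log^4d\Big).
$$
*In particular, $\mathfrak R_j(\nu)\le Cr\big(s\,\Gamma_j(\nu)\log d+\Lambda_j(\nu)\log^4d\big)$.*

**Theorem 2.** *For every sampling matrix with $p_{ik}\le1$, every $j$ and every $\nu$,*
$$
\mathfrak R_j(\nu)\ge\max\Big\{\frac{r\,\Gamma_j(\nu)}{16},\ \frac{r\,\Lambda_j(\nu)}{400\log d}\Big\}.
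$$
*The first bound holds even for estimators that know the population.*

The rank of the sampling matrix does not multiply $\Lambda_j$. It has to multiply $\Gamma_j$, because a user who shops in several unconnected markets must be learned separately in each.

**Proposition 1.** *Suppose the products form $s$ markets of equal size divisible by $r$. Each market has $m$ users other than $j$, with $p_{ik}=1$ in that market and $p_{ik}=0$ elsewhere. Let $p_{jk}=n_j/d_c$ with $rs\le n_j\le d_c$, and let $\nu$ be uniform. Then $\Gamma_j(\nu)=1/n_j$ and $\Lambda_j(\nu)\to0$ as $m\to\infty$, while $\mathfrak R_j(\nu)\ge rs/(16n_j)$ for every $m$.*

### 3.2. Weight Construction

A profile with support $T$ is *balanced on $T$* if, for each $k\in T$,
$$
I^W_k(\theta)\le1,\qquad\text{and}\qquad I^W_k(\theta)\ge\tfrac18\ \text{ unless }\ \theta_k=1/r .
$$
To find one, start from $\theta_k=1/r$ on $T$ and repair violations one at a time. Halve $\theta_k$ if $I_k^W(\theta)>1$. Double it if $I^W_k(\theta)<1/8$ and $\theta_k<1/r$.

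If $\theta$ is balanced, then $I_k(\theta/l)\le I^W_k(\theta)\le1$, so $\theta/l$ is hidden and
$$
\langle\nu,\theta\rangle\le l\,\Lambda_j(\nu).\tag{3.1}
$$
The weights used by the algorithm are therefore also witnesses for the lower bound.

### 3.3. Estimation of Features and Preferences

Let $\tau=C_0\,l\log^3d$ for a sufficiently large absolute constant $C_0$.

**Algorithm 1 (Balanced-Recommend, for user $j$ and target $\nu$).**

1. Assign each rating of the other users to one of two halves by a fair coin. Let $Y_{ik}$ and $Y'_{ik}$ be twice the sum of the ratings of $(i,k)$ in the respective halves.
2. Set $T=\{k:\nu_k>0\}$ and $\mathcal F=\{0\}\subset\mathbb R^{d_c}$. While $T$ is nonempty, perform the following round.
   - **(a)** Find $\theta$ balanced on $T$, and put $x_i=\langle W_i,\theta\rangle$.
   - **(b)** Put $z_i=(\sqrt{\theta_k}\,Y_{ik})_{k\in T}$, and define $z_i'$ likewise. Let $\mathcal V$ be spanned by the eigenvectors with eigenvalue above $\tau$ of
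   $$\widehat{\mathbf K}=\sum_{i\ne j}\frac{z_iz_i'^\top+z_i'z_i^\top}{2(1+x_i)}.$$
   - **(c)** Let $S$ consist of the $\lceil|T|/2\rceil$ products of $T$ with the smallest $\nu_k\theta_k$, and let $S^\circ=\{k\in S:\theta_k<1/r\}$. For $k\in S^\circ$ put
   $$\hat m_k=\max\Big\{\sum_{i\ne j}\gamma(x_i)M_{ik},\ \frac1{8l\theta_k}\Big\}.$$
   - **(d)** For $\xi\in\mathcal V$, define $f_k=\xi_k/(\sqrt{\theta_k}\,\hat m_k)$ on $S^\circ$ and $f_k=0$ elsewhere. Add all these vectors to the linear space $\mathcal F$, and replace $T$ by $T\setminus S$.
3. Let $\eta\ge0$ minimize $G(\eta)=\eta+r^{-1}\sum_k(\nu_k-\eta W_{jk})_+$. If $\eta=0$, output zero. Otherwise retain each rating of product $k$ by user $j$ independently with probability $\min\{1,\nu_k/(\eta W_{jk})\}$.
4. To predict product $k$, append a fictitious rating $0$ of that product to the retained ratings, and fit least squares over $\mathcal F$. Multiply the fitted value at the appended point by one minus its leverage. Clip to $[-1,1]$ to obtain $\hat b_k$.

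There are at most $1+\log_2d_c$ rounds. The profiles depend only on $\mathbf W$, $r$, $j$ and $\nu$, and they also let a platform evaluate $\Lambda_j$ before seeing any ratings.

**Proposition 2.** *The balancing procedure stops after at most $16\,l\,n$ updates. If $l=1$ and $\widehat\Lambda$ is the sum of $\langle\nu,\theta\rangle$ over all rounds, then*
$$
\Lambda_j(\nu)/33\le\widehat\Lambda\le(1+\log_2d_c)\,\Lambda_j(\nu).
$$

## 4. Key Steps of the Analysis

Fix a round, and restrict all product indices to $T$. Define
$$
a_i=(\sqrt{\theta_k}\,p_{ik})_{k\in T},\qquad
\mathbf N=\sum_{i\ne j}\frac{a_ia_i^\top}{1+x_i},\qquad
m_k=\sum_{i\ne j}\gamma(x_i)p_{ik}.
$$
Given $b_i$, Poisson splitting makes $z_i$ and $z_i'$ independent with mean $a_i\circ b_i$. Hence
$$
\mathbf K:=\mathbb E\widehat{\mathbf K}=\mathbf N\circ\boldsymbol\Sigma .
$$
This matrix mixes exposure with taste, and we never separate the two. It suffices that $\mathbf K$ has rank at most $rs$ and dominates a rescaled copy of $\boldsymbol\Sigma$.

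**Step 1 (A deterministic bound).** Suppose that
$$
-\tfrac12(\mathbf K+\tau\mathbf I)\preceq\widehat{\mathbf K}-\mathbf K\preceq\tfrac12(\mathbf K+\tau\mathbf I).\tag{4.1}
$$
The spectral step then controls the approximation error with weight $1/\theta_k$ on product $k$. On the half $S$, these weights dominate a suitable multiple of $\nu$.

**Lemma 1.** *If (4.1) holds, the round adds at most $rs$ dimensions to $\mathcal F$, and one of the added vectors satisfies*
$$
\sum_{k\in S}\nu_k(f_k-b_{jk})^2\le(768\,l^2\tau h_j+r)\langle\nu,\theta\rangle+2\sum_{k\in S^\circ}\nu_k\Big(\frac{m_k}{\hat m_k}-1\Big)^2 .
$$

**Step 2 (A probabilistic bound).** The constraint $I_k^W\le1$ is what bounds the variance of $\widehat{\mathbf K}$.

**Lemma 2.** *In each round, (4.1) holds with probability at least $1-d^{-3}$.*

**Step 3 (A concrete bound).** The final regression needs no condition on the features. The next lemma is a Poisson form of a result of Forster and Warmuth (2002).

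**Lemma 3.** *Fix $b_j$ and a linear space $\mathcal F$. Suppose the numbers of retained ratings are independent Poisson variables with means $\rho_k$. Then step 4 of Algorithm 1 gives*
$$
\mathbb E\sum_k\rho_k(\hat b_k-b_{jk})^2\le\min_{f\in\mathcal F}\sum_k\rho_k(f_k-b_{jk})^2+4\dim\mathcal F .
$$

Summing Lemma 1 over the rounds and using (3.1) gives the term $\Lambda_j$ in Theorem 1. The dimension term in Lemma 3 gives $\Gamma_j$.

**Step 4 (A matching lower bound).** We plant $r$ factors with a hidden profile and random signs. The information that one user carries about one product's sign is exactly the product of two informations. Summing over users yields at most a small multiple of $I_k(\theta)$.

## 5. Implications for Fairness

The formula becomes explicit on a segment of similarly exposed products.

**Corollary 1.** *Let $\nu$ be uniform on a set of $t$ products, on which $p_{ik}=n_i/t$. Sampling elsewhere is arbitrary. Then one can take $s=1$, and*
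$$
\Gamma_j(\nu)=\min\Big\{\frac1r,\frac1{n_j}\Big\},\qquad
\Lambda_j(\nu)=\min\Big\{\frac1r,\lambda^*\Big\},\qquad\text{where}\quad
\sum_{i\ne j}\frac{(\lambda^*n_i)^2}{1+\lambda^*n_i}=t .
$$
*Here $\lambda^*=\infty$ if no other user rates the segment. Up to logarithms, $\mathfrak R_j(\nu)$ is of order $\min\{1,\ r/n_j+r\lambda^*\}$.*

**Less active users.** Suppose the other users who are at least as active as $j$ have total activity at least $2tn_j$. Then $\lambda^*\le1/n_j$. Up to logarithms, user $j$ is served as well as if the product factors and the population were known.

**Equal errors.** The optimal error decreases as $r/n_j$ until it reaches the floor $r\lambda^*$. In the minimax sense, errors can therefore be equalized across very different activity levels in this range only by degrading the service to active users.

**The value of a rating.** Suppose $N\ge t$ other users each have activity $m$. Then $\lambda^*$ is of order $m^{-1}\sqrt{t/N}$. This exceeds the reciprocal of the number of ratings per product by a factor of order $\sqrt{N/t}$. Also, $x^2/(1+x)$ is convex, so distributing the other users' ratings more unequally lowers the floor.

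**Overall accuracy.** The individual guarantees also bound the usual average error, with no dependence on the smallest sampling probability.

**Corollary 2.** *Let $l=1$ and $\operatorname{rank}\mathbf P^*\le s$. Run Algorithm 1 with $\nu\propto p_j$ for every user with $p_j\ne0$, and collect the outputs as rows of $\widehat{\mathbf B}$. Then*
$$
\mathbb E\sum_{j,k}\mathbf P^*_{jk}(\widehat{\mathbf B}_{jk}-\mathbf B^*_{jk})^2\le C\,\frac{rs\,(d_r+d_c)\log^4d}{n}.
$$

## 6. Conclusions

For a sampling matrix of fixed rank, two computable numbers determine each user's attainable accuracy up to logarithms. One balancing procedure attains these accuracies for all users.

Several questions remain open. When the sampling matrix has high rank, our bounds can differ by the factor $s$, and a sharp formula would have to measure how well markets are connected. We have not optimized the logarithms, and the lower bound concerns noise of constant size. Finally, we assume approximate knowledge of the sampling probabilities and exposure that does not depend on taste.

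## Appendix A. Proof of Proposition 2

**Termination.** Let $\Psi(\theta)=\sum_{i\ne j}[x_i-\log(1+x_i)]\ge0$, where $x_i=\langle W_i,\theta\rangle$. Then $\theta_k\,\partial_k\Psi=I^W_k$.

Multiply the single coordinate $\theta_k$ by $t$. Since $\gamma$ is increasing and concave with $\gamma(0)=0$, the new value of $I_k^W$ is at least $t^2I_k^W(\theta)$ if $t\le1$, and at most $t^2I^W_k(\theta)$ if $t\ge1$. A halving therefore lowers $\Psi$ by at least $\int_{1/2}^1t\,dt=3/8$. A doubling raises it by at most $\frac18\int_1^2t\,dt=3/16$.

Each update thus lowers the nonnegative quantity
$$
\Psi(\theta)+\tfrac14\sum_{k\in T}\log_2\frac1{r\theta_k}
$$
by at least $1/16$. Its initial value is at most $\sum_{i,k}W_{ik}\le l\,n$.

**Approximation of $\Lambda_j$.** The upper bound is (3.1). For the lower bound we use the following identity, valid for every profile balanced on $T$:
$$
\sum_{i\ne j}x_i\gamma(x_i)=\sum_{k\in T}I^W_k(\theta)\le|T|.\tag{A.1}
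$$
At least $|T|/2$ of the numbers $\nu_k\theta_k$ are as large as the largest one in $S$, so
$$
\nu_k\theta_k\le2\langle\nu,\theta\rangle/|T|\qquad(k\in S).\tag{A.2}
$$

Let $l=1$ and let $\theta'$ be hidden. Its restriction to $T$ is also hidden. With $x_i'=\sum_{k\in T}p_{ik}\theta'_k$,
$$
\sum_{k\in T}\frac{\theta'_k}{\theta_k}I_k(\theta)=\sum_{i\ne j}x_i'\gamma(x_i)\le\sum_{i\ne j}\big[x'_i\gamma(x'_i)+x_i\gamma(x_i)\big]\le2|T|.
$$
Hence $\sum_{S^\circ}\theta'_k/\theta_k\le16|T|$, and (A.2) gives $\sum_{S^\circ}\nu_k\theta_k'\le32\langle\nu,\theta\rangle$. On $S\setminus S^\circ$ we have $\theta'_k\le1/r=\theta_k$. The sets $S$ partition the support of $\nu$, so $\langle\nu,\theta'\rangle\le33\widehat\Lambda$. ∎

## Appendix B. Proof of Lemma 1

We have $\operatorname{rank}\mathbf K\le\operatorname{rank}\mathbf N\cdot\operatorname{rank}\boldsymbol\Sigma\le rs$. By (4.1), the quadratic form of $\widehat{\mathbf K}$ is at most $\tau/2$ on unit vectors in the kernel of $\mathbf K$. Thus $\dim\mathcal V\le rs$.

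Let $g=\sum_{i\ne j}\gamma(x_i)a_i$, so that $g_k=\sqrt{\theta_k}\,m_k$. By Cauchy–Schwarz and (A.1), every vector $\xi$ satisfies
$$
\langle g,\xi\rangle^2\le\Big(\sum_{i\ne j}\frac{x_i^2}{1+x_i}\Big)\,\xi^\top\mathbf N\xi\le|T|\,\xi^\top\mathbf N\xi .
$$
The Schur product theorem now gives
$$
(g\circ b_j)(g\circ b_j)^\top\preceq h_j\,(gg^\top)\circ\boldsymbol\Sigma\preceq h_j|T|\,\mathbf K .
$$
By (4.1) we have $\mathbf K\preceq2\widehat{\mathbf K}+\tau\mathbf I$. The quadratic form of $\mathbf K$ is therefore at most $3\tau$ on unit vectors orthogonal to $\mathcal V$. Writing $g\circ b_j=\xi+e$ with $\xi\in\mathcal V$ and $e\perp\mathcal V$, we get
$$
\|e\|^2\le3\tau h_j|T|.
$$

Let $f$ be the vector built from this $\xi$ in step 2(d). For $k\in S^\circ$,
$$
f_k-b_{jk}=\Big(\frac{m_k}{\hat m_k}-1\Big)b_{jk}-\frac{e_k}{\sqrt{\theta_k}\,\hat m_k}.
$$
Since $\hat m_k\ge1/(8l\theta_k)$, inequality (A.2) yields
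$$
\sum_{k\in S^\circ}\frac{\nu_ke_k^2}{\theta_k\hat m_k^2}\le64\,l^2\sum_{k\in S^\circ}\nu_k\theta_ke_k^2\le384\,l^2\tau h_j\langle\nu,\theta\rangle .
$$
On $S\setminus S^\circ$ we have $(f_k-b_{jk})^2\le1=r\theta_k$. The inequality $(u+v)^2\le2u^2+2v^2$ completes the proof. ∎

## Appendix C. Proof of Lemma 2

We use Theorem A.1 of Chen et al. (2012), combined with symmetrization. If $\mathbf Z_i$ are independent self-adjoint matrices of dimension at most $d$, and $q\ge2\log d$, then
$$
\Big(\mathbb E\Big\|\sum_i(\mathbf Z_i-\mathbb E\mathbf Z_i)\Big\|^q\Big)^{1/q}\le C\sqrt q\,\Big\|\sum_i\mathbb E\mathbf Z_i^2\Big\|^{1/2}+Cq\,\Big(\mathbb E\max_i\|\mathbf Z_i\|^q\Big)^{1/q}.\tag{C.1}
$$
Take $q=3\log d$ and $\mathbf H=\mathbf K+\tau\mathbf I$. Put $w_i=1/(1+x_i)$, $\zeta_i=\mathbf H^{-1/2}z_i$, $\zeta'_i=\mathbf H^{-1/2}z'_i$ and
$$
\mathbf Z_i=\tfrac12w_i(\zeta_i\zeta_i'^\top+\zeta_i'\zeta_i^\top).
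$$
Condition (4.1) says that $\|\sum_i(\mathbf Z_i-\mathbb E\mathbf Z_i)\|\le1/2$.

**The variance.** Given $b_i$, the variables $Y_{ik}$ are independent, with variance at most $2p_{ik}$ and second moment at most $3p_{ik}$. Therefore
$$
\mathbb E\big[\|\zeta_i\|^2\mid b_i\big]\le\frac{3lx_i}\tau,\qquad
\mathbb E\,z_iz_i^\top\preceq(a_ia_i^\top)\circ\boldsymbol\Sigma+2\operatorname{diag}(\theta_kp_{ik}).
$$
We also have $\mathbf Z_i^2\preceq\frac12w_i^2(\|\zeta_i'\|^2\zeta_i\zeta_i^\top+\|\zeta_i\|^2\zeta_i'\zeta_i'^\top)$. Moreover, $w_i^2x_i\le\min\{w_i,\gamma(x_i)\}$ and $\theta_km_k\le lI^W_k\le l$. By conditional independence of the two halves,
$$
\sum_i\mathbb E\mathbf Z_i^2\preceq\frac{3l}\tau\,\mathbf H^{-1/2}(\mathbf K+2l\,\mathbf I)\mathbf H^{-1/2}\preceq\frac{3l}\tau\,\mathbf I ,
$$
where we used $\tau\ge2l$.

**The largest term.** Put $X_i=w_i\sum_k\theta_kM_{ik}/l$. Since $|Y_{ik}|,|Y'_{ik}|\le2M_{ik}$,
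$$
\|\mathbf Z_i\|\le\frac{4l}\tau\,X_i\max_kM_{ik}.
$$
Each $X_i$ and each $M_{ik}$ is a combination of independent Poisson variables with coefficients in $[0,1]$, and has mean at most one. Its exponential moment is thus at most $e^{e-1}$. The maximum of these at most $d^2$ variables has $L^{2q}$ norm at most $Cq$. Hence $(\mathbb E\max_i\|\mathbf Z_i\|^q)^{1/q}\le Clq^2/\tau$.

The right side of (C.1) is at most $C\sqrt{lq/\tau}+Clq^3/\tau$, which is below $1/(2e)$ when $C_0$ is large. Markov's inequality bounds the failure probability by $e^{-q}=d^{-3}$. ∎

## Appendix D. Proof of Theorem 1

**Proof of Lemma 3.** Assume $R=\sum_k\rho_k>0$, since otherwise there is nothing to prove. Condition on the number $m$ of retained ratings, and add an independent test rating whose product has law $\rho/R$. This gives $m+1$ independent, identically distributed pairs $(k_a,y_a)$.

Let $\hat y_a$ and $H_a\in[0,1]$ be the fitted values and leverages of least squares over $\mathcal F$ on all these pairs. Before clipping, the prediction for pair $a$ from the others is $(1-H_a)(\hat y_a-H_ay_a)$. Its residual equals
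$$
(1-H_a)(y_a-\hat y_a)+H_a(2-H_a)y_a .
$$
By convexity, the square of this residual is at most $(y_a-\hat y_a)^2+4H_a$. For any $f\in\mathcal F$, the sum over $a$ is therefore at most $\sum_a(y_a-f_{k_a})^2+4\dim\mathcal F$.

By exchangeability, the expected test loss exceeds that of $f$ by at most $4\dim\mathcal F/(m+1)$. Subtract the noise variance from both losses, multiply by $R$, and use $\mathbb E[R/(m+1)]\le1$. Clipping can only reduce the error. ∎

**Approximation by the features.** Condition on $b_j$. The space $\mathcal F$ is independent of user $j$'s data. Let $\mathcal E$ be the event that (4.1) holds in all rounds, and put
$$
A=\min_{f\in\mathcal F}\sum_k\nu_k(f_k-b_{jk})^2 .
$$
For $k\in S^\circ$, balance gives $1/(8l\theta_k)\le m_k\le l/\theta_k$. The sum in the definition of $\hat m_k$ has mean $m_k$ and variance at most $m_k$. Taking the maximum does not move it further from $m_k$. Hence
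$$
\mathbb E\Big(\frac{m_k}{\hat m_k}-1\Big)^2\le64\,l^2\theta_k^2m_k\le64\,l^3\theta_k .
$$
Vectors added in different rounds have disjoint supports. Summing Lemma 1 over the rounds and using (3.1), we obtain
$$
\mathbb E[A\,\mathbf 1_{\mathcal E}]\le Cl^4(r+h_j)\Lambda_j\log^4d,\qquad \dim\mathcal F\le Crs\log d\ \text{ on }\mathcal E.\tag{D.1}
$$

**The user's regression.** Linear programming duality gives
$$
G(\eta)=\max\{\langle\nu,\theta\rangle:0\le\theta\le1/r,\ \langle W_j,\theta\rangle\le1\}\le l\,\Gamma_j ,
$$
because $\theta/l$ is feasible for $\Gamma_j$. If $\eta=0$, then $1/r\le l\Gamma_j$, and the output zero has error at most $lr\Gamma_j$.

Otherwise put $\nu_k'=\min\{\nu_k,\eta W_{jk}\}$. The retained counts are independent Poisson variables whose means satisfy $\nu'_k/l\le\eta\rho_k\le l\nu'_k$. Also $\sum_k(\nu_k-\nu_k')\le rG(\eta)$ and $\eta\le G(\eta)$. Each squared error is at most $4$. By Lemma 3, conditionally on $\mathcal F$,
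$$
\mathbb E\sum_k\nu_k(\hat b_k-b_{jk})^2\le l^2A+4l\eta\dim\mathcal F+4rG(\eta)\le l^2A+4l^2(\dim\mathcal F+r)\,\Gamma_j .
$$
On $\mathcal E$ we apply (D.1). By Lemma 2, the complement of $\mathcal E$ contributes at most $C/d\le C\Gamma_j$. This proves the first bound. The second follows by taking $l=1$ and using $\mathbb Eh_j\le r$.

Balancing takes polynomial time by Proposition 2, since $n\le d^2$. The other steps are linear algebra and a one-dimensional piecewise linear minimization. ∎

## Appendix E. Proof of Theorem 2

All ratings in this appendix take the values $\pm1$. For two laws define
$$
H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2,\qquad L(P,Q)=\frac12\int\frac{(P-Q)^2}{P+Q}.
$$
Then $H^2/2\le L\le\min\{1,H^2\}$, and $H^2$ is subadditive over independent observations. If a uniform sign selects $P$ or $Q$, its expected posterior variance is $1-L(P,Q)$.

Consider a pair with intensity $p$ and mean rating $\mu$. Its numbers of positive and negative ratings are independent Poisson variables with means $p(1\pm\mu)/2$. Poisson laws with means $\alpha,\beta$ have $H^2\le(\sqrt\alpha-\sqrt\beta)^2$. So the laws of the pair's data under $\mu,\mu'\in[-\frac12,\frac12]$ satisfy
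$$
H^2\le\tfrac12\,p\,(\mu-\mu')^2.\tag{E.1}
$$

**The term $\Gamma_j$.** Let $\theta$ attain $\Gamma_j$. The numbers $p_{jk}\theta_k$ are at most $1/r$ and sum to at most one. Assigning products one at a time to the lightest of $r$ groups gives groups $G_1,\dots,G_r$, each with total at most $2/r$.

Let $b_{ik}=u_{ia}\sqrt{r\theta_k/8}$ for $k\in G_a$, with independent uniform signs $u_{ia}$. This is a fixed population satisfying Assumption 2. Only user $j$'s ratings in $G_a$ carry information about $u_{ja}$, and (E.1) gives $H^2\le1/2$ for them. The Bayes risk is therefore at least $r\Gamma_j/16$.

**The term $\Lambda_j$: an auxiliary model.** Let $\theta$ attain $\Lambda_j$, and put $c^2=1/(80\log d)$. Draw all $u_i$ and $v_k$ independently and uniformly from $\{\pm1\}^r$, and set
$$
\tilde b_{ik}=c\sqrt{\theta_k}\,\langle u_i,v_k\rangle .
$$
Let the mean rating be $\tilde b_{ik}$ clipped to $[-\frac12,\frac12]$. We first bound the Bayes risk for $\tilde b_j$ in this model.

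Fix a product $k$ and a coordinate $a$. Reveal all product signs except $v_{ka}$, and all user signs outside coordinate $a$. Consider a user $i\ne j$, and let $x_i=\langle p_i,\theta\rangle$. Her ratings outside product $k$ have a law $A_\pm$ determined by $u_{ia}$. Her ratings of product $k$ have a law $D_\pm$ determined by $u_{ia}v_{ka}$. Under the two values of $v_{ka}$, her data thus have laws
$$
P_i=\tfrac12(A_+\otimes D_++A_-\otimes D_-),\qquad Q_i=\tfrac12(A_+\otimes D_-+A_-\otimes D_+).
$$
Since $P_i\pm Q_i=\frac12(A_+\pm A_-)\otimes(D_+\pm D_-)$, the divergence factors. By (E.1),
$$
L(P_i,Q_i)=L(A_+,A_-)\,L(D_+,D_-)\le\min\{1,2c^2x_i\}\cdot2c^2\theta_kp_{ik}\le4c^2\theta_kp_{ik}\gamma(x_i).
$$
The divergence $L$ for all other users together is at most $2\sum_iL(P_i,Q_i)\le8c^2I_k(\theta)\le0.1$. Hence $v_{ka}$ has expected posterior variance at least $0.9$.

Now let $\mathbf C_k$ be the covariance of $v_k$ given only the other users' data and the vectors $v_{k'}$ with $k'\ne k$. Revealing less cannot reduce expected posterior variance, so $\mathbb E\operatorname{tr}\mathbf C_k\ge0.9\,r$. Moreover, $\mathbf C_k$ is independent of $u_j$.

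With probability $e^{-p_{jk}}\ge e^{-1}$, independently of everything else, user $j$ has not rated product $k$. On that event, once $u_j$ and the other $v_{k'}$ are revealed, her ratings carry no further information about $v_k$. Every estimator therefore satisfies
$$
\mathbb E(\hat b_k-\tilde b_{jk})^2\ge e^{-1}c^2\theta_k\,\mathbb E\,u_j^\top\mathbf C_ku_j\ge0.33\,c^2r\theta_k .
$$
The auxiliary Bayes risk is at least $0.33\,c^2r\Lambda_j$.

**Return to the model.** Put $b_i=\tilde b_i$ if $\|\tilde b_i\|_\infty\le1/2$, and $b_i=0$ otherwise. Given the $v_k$, this population satisfies Assumption 2. The two models can be coupled so that data and targets agree unless some $|\tilde b_{ik}|$ exceeds $1/2$. By Hoeffding's inequality and $r\theta_k\le1$, this has probability at most
$$
2d_rd_c\,e^{-1/(8c^2)}\le d^{-8}/2 .
$$
We may restrict to estimators with values in $[-1,1]$, whose auxiliary loss is at most $4r$. Using $\Lambda_j\ge1/d$ and $d\ge3$,
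$$
\mathfrak R_j(\nu)\ge0.33\,c^2r\Lambda_j-2rd^{-8}\ge\frac{r\Lambda_j}{400\log d}.\qquad∎
$$

## Appendix F. Auxiliary proofs

**Proof of Proposition 1.** The value of $\Gamma_j$ is immediate. If a hidden profile has sum $x$ on a market, summing its constraints over that market gives $mx^2/(1+x)\le d_c/s$. Hence $\Lambda_j\to0$.

Split each market $q$ into $r$ equal groups $G_{qa}$. On $G_{qa}$ put $b_{ik}=\delta u_{ia}v_{qa}$, where $\delta^2=rs/(8n_j)$ and all signs are independent and uniform. Given $v$, Assumption 2 holds.

Each other user sees one market, so the law of her data does not depend on $v$. The $rs$ signs $u_{ja}v_{qa}$ thus remain independent and uniform given the other users' data. By (E.1), user $j$'s ratings give $H^2\le1/4$ for each of them. The Bayes risk is at least $3\delta^2/4\ge rs/(16n_j)$. ∎

**Proof of Corollary 1.** Setting a profile to zero outside the segment preserves both kinds of constraints and the objective. For such a profile, $\langle p_i,\theta\rangle=n_i\lambda$ with $\lambda=\langle\nu,\theta\rangle$. This gives $\Gamma_j$.

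Summing the constraints $I_k\le1$ over the segment gives $\lambda\le\lambda^*$. The profile equal to $\min\{1/r,\lambda^*\}$ on the segment is hidden. This gives $\Lambda_j$, and Theorems 1 and 2 give the last claim. ∎

**Proof of Corollary 2.** Let $n_j=\sum_kp_{jk}$ and $\nu=p_j/n_j$. Then $n_j\Gamma_j\le1$.

Let $\theta$ attain $\Lambda_j$, and put $x_i=\langle p_i,\theta\rangle$ for all users, so that $x_j=n_j\Lambda_j$. The vector $x$ lies in the column space $\mathcal X$ of $\mathbf P^*$. We have $x_i\le1+x_i\gamma(x_i)$, $\sum_{i\ne j}x_i\gamma(x_i)\le d_c$ and $x_j\le d_c$. Hence $\|x\|_1\le2d$.

We finish with a standard sensitivity argument (Langberg and Schulman 2010). Let $e^1,\dots,e^{s'}$, with $s'\le s$, be an Auerbach basis of $\mathcal X$ in the $\ell_1$ norm. Its vectors have unit norm, and the coefficients of $x$ in it are at most $\|x\|_1$ in absolute value. Thus $n_j\Lambda_j\le2d\sum_a|e^a_j|$, and summing over $j$ gives
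$$
\sum_jn_j\Lambda_j\le2ds .
$$
Multiply the bound of Theorem 1 by $n_j/n$, take expectations, and sum over users. ∎
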